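# Finding Stationary Points with Massively Parallel Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many rounds are needed to find an $\varepsilon$-stationary point of an $L$-smooth function on $\mathbb R^d$ with initial gap $\Delta$, when $Q$ queries are allowed per round. Let $N=L\Delta/\varepsilon^2$ and $u=Q^{1/d}$. For randomized algorithms and every $d\ge12$, we show that the answer is $1+\sqrt N/u+N/u^3$, up to factors of $u^{O(1/d)}$ and $O(\log^2 2u)$. Hence the best speedup over gradient descent is $Q^{(3+O(1/d))/d}$, up to the logarithmic factor. For polynomial batches, we lower the dimension in which gradient descent is known to be optimal from $\tilde O(\varepsilon^{-4})$ to $O(\log(1/\varepsilon))$, and we prove that this threshold is tight.

## 1 Introduction

Gradient descent finds a point with $\|\nabla f\|\le\varepsilon$ in $O(L\Delta/\varepsilon^2)$ steps, each of which waits for the previous one. A basic question, going back to Nemirovski [13] in the convex case, is how much of this waiting can be removed by evaluating many points at once.

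For nonconvex functions, existing answers cover two extremes. In dimension $\tilde\Omega(\varepsilon^{-4})$, polynomially many queries per round give no speedup [15]. In constant dimension, logarithmically many rounds suffice if a batch can cover a cross-section of the domain with a fine grid [5, 10, 15]. Neither result addresses the following situations.

**Example 1 (Simulator Calibration).** A model has a few dozen parameters. One run takes hours, but a cluster can execute thousands of runs together. The dimension is far below $\varepsilon^{-4}$, and the cluster is far too small for a grid.

**Example 2 (Polynomial Budgets).** Allow $\varepsilon^{-10}$ queries per round. A few rounds suffice in the plane, whereas $\Omega(\varepsilon^{-2})$ rounds are necessary in very high dimension. The results above do not locate the transition.

In both examples, the dimension is moderate and one batch sees only a small part of the domain.

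### 1.1 Problem Overview

An unknown smooth function $f:\mathbb R^d\to\mathbb R$ is fixed in advance.

> **Optimization with parallel queries.** In each round:
> 1. The algorithm chooses at most $Q$ points, using earlier answers and its own randomness.
> 2. The oracle returns $f$ and $\nabla f$ at all of them.
>
> After the last round, the algorithm outputs a point $x$. It succeeds if $\|\nabla f(x)\|\le\varepsilon$.

**The notion of cost.** We count rounds and do not restrict the computation between them.

### 1.2 Summary of Contributions

With $N=L\Delta/\varepsilon^2$ and $u=Q^{1/d}$, we find three regimes, up to the factors stated in the abstract.

| Range | $N\le u^2$ | $u^2\le N\le u^4$ | $N\ge u^4$ |
|---|---|---|---|
| Rounds | $1$ | $\sqrt N/u$ | $N/u^3$ |

There are three obstacles to proving this. We describe them with $L=\varepsilon=1$.

1. A net of $Q$ points determines $f$ on a ball of radius $s$ to accuracy about $(s/u)^2$. The available decrease is about $s$, so exhaustive local search gains only $u^2$ per round.
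2. A hard function must hide a long descending valley. Smoothness forces a deep valley to be wide, and a large batch follows a wide valley quickly.
3. All constants must be independent of $d$ and of the number of scales in the construction.

Our algorithm overcomes the first obstacle by using random samples to certify that sublevel sets have small volume, which makes branch-and-bound affordable on balls of radius about $u^3$. Our lower bound nests narrow valleys inside wide ones. At the smallest scale it adds many independent decoy valleys. Any one decoy is easy to follow, but the batch is too small to follow all of them quickly.

**Novelty.** We know of no earlier matching bounds between the two extremes above. The algorithm with exponent $3$, the matching lower bound and the logarithmic dimension threshold for parallel algorithms are new to our knowledge.

### 1.3 Paper Structure

Section 2 reviews earlier work and Section 3 fixes the model. Section 4 gives the algorithm, and Section 5 proves both bounds from a sequence of lemmas. Sections 6 and 7 discuss limitations and conclude. The Appendix proves every lemma in full.

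## 2 Related Works

**Sequential complexity.** Carmon et al. [6] proved that gradient descent is optimal in high dimension. Vavasis [14], Bubeck and Mikulincer [5], Chewi et al. [7], and Hollender and Zampetakis [10] studied low dimensions. Chewi et al. asked whether logarithmic dimension suffices for an $\Omega(\varepsilon^{-2})$ query bound. Recent preprints treat fixed dimension [16, 17], and [16] proves this bound for all $d\ge7$. We therefore claim nothing new for $Q=1$. A sequential bound of $\Omega(N)$ queries, however, implies only $\Omega(N/Q)$ rounds.

**Parallel complexity.** The convex case is studied in [4, 8, 13]. For stationary points, gradient flow trapping [5] runs in few rounds, and its unconstrained version uses $O_d(N^{(d-1)/2})$ queries [10]. This corresponds to $u\approx\sqrt N$ in our table. The closest work is by Zhou, Han, Takeda and Sugiyama [15]. They prove the high-dimensional lower bound quoted above, and they bound the batch size needed for few-round algorithms in constant dimension. Liu [11] gives parallel lower bounds for weakly convex functions, also in polynomially large dimension.

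**Techniques.** Sampling random points before descending is due to Aldous [2]. Hidden random paths underlie lower bounds for local search [1, 2], including search in rounds [3], and hidden valleys appear in [5, 10, 14]. Our refinement routine is a form of branch-and-bound, analyzed by counting near-optimal cells as in [12]. Our distance penalties follow Ekeland's principle [9] and the trapping arguments of [5, 10]. The proofs below do not invoke results from these works.

## 3 Problem Setup

### 3.1 Definitions

We write $B(x,r)$ for a closed Euclidean ball and $\omega_d$ for the volume of the unit ball in $\mathbb R^d$. All constants, including those in $O(\cdot)$, are absolute.

**Definition 1 (Nets).** For $h>0$, fix a maximal $h$-separated set $Z_h\subset\mathbb R^d$. Every point is within distance $h$ of $Z_h$. By comparing volumes, a ball of radius $r$ contains at most $(2r/h+1)^d$ points of $Z_h$.

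**Definition 2 (Round Complexity).** $\mathsf R(N,d,Q)$ is the least number of rounds in which some randomized algorithm succeeds with probability at least $2/3$ on every $f$ satisfying Assumption 1. We also set
$$\Gamma(N,u)=1+\frac{\sqrt N}{u}+\frac N{u^3}.$$

### 3.2 Assumptions

**Assumption 1 (Smoothness and Gap).** The gradient $\nabla f$ is $1$-Lipschitz, $f(0)-\inf f\le N$, and the target accuracy is $\varepsilon=1$.

This loses no generality. The map $f\mapsto(L/\varepsilon^2)f(\varepsilon\,\cdot/L)$ reduces arbitrary $L,\Delta,\varepsilon$ to this case with $N=L\Delta/\varepsilon^2$.

## 4 Algorithm Design

We call our algorithm **SAR**, for *Sample-And-Refine*. Its parameter $u\ge256$ is a power of two. Let $\mathcal H=\{u,2u,4u,\dots,u^2/256\}$, and define
$$\Phi_x(y)=f(y)-f(x)+\tfrac14\|y-x\|,\qquad \Psi_x(y)=f(y)-f(x)+\tfrac12\|y-x\|.$$

> **Algorithm 1: SAR.** Query $x_1=0$. In step $i=1,2,\dots$:
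> 1. For each $h\in\mathcal H$, query $u^{d+1}$ independent uniform points of $B(x_i,u^2h)$.
> 2. In parallel for all $h_0\in\mathcal H$, run $\mathit{Refine}(x_i,h_0)$, whose radius is $s=64uh_0$.
> 3. If some run returns $y$ with $\|y-x_i\|<s/2$, output $\mathit{Finish}(x_i,s,y)$ and stop.
> 4. Query the returned points. Let $x_{i+1}$ minimize $\Phi_{x_i}$ among $x_i$, the samples and the returned points.

### 4.1 Algorithm Design Overview

Line 2 tries to minimize $\Psi_{x_i}$ on balls with radii from $64u^2$ to $u^3/4$. A completed run either finds a decrease proportional to its radius or locates a stationary point approximately. A run is abandoned if it meets a sublevel set of large volume. The samples in Line 1 make this rare.

### 4.2 Refinement with Linear Models

Suppose that $F-f$ is a known continuous function and that $z$ has been queried. Replacing $f$ by its linearization at $z$ gives a model $F^z$ with $|F^z-F|\le h^2/2$ on $B(z,h)$.

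Given a queried set $P\subset Z_h$ and a compact set $K$, minimize $F^z(y)$ over $z\in P$ and $y\in K\cap B(z,h)$. We call the resulting $y$ the *model minimizer*. If the balls $B(z,h)$ cover a minimizer of $F$ on $K$, then
$$F(y)\le\min_KF+h^2.\tag{1}$$

> **Algorithm 2: $\mathit{Refine}(x,h_0)$.** Set $s=64uh_0$, $h=h_0$ and $P=Z_h\cap B(x,s+h)$. Repeat:
> 1. Query $P$. If $h=u$, return the model minimizer of $\Psi_x$ on $B(x,s)$.
> 2. Call $z\in P$ *alive* if $\Psi_x^z\le h^2/2$ somewhere in $B(z,h)\cap B(x,s)$.
> 3. If more than $2(5u)^d$ points are alive, stop and report *overflow at $h$*.
> 4. Let $P$ be the points of $Z_{h/2}$ within distance $3h/2$ of an alive point. Halve $h$.

> **Algorithm 3: $\mathit{Finish}(x,s,y_0)$.** Set $F_0=\Psi_x$. For $j=1,\dots,J=\log_2(8u)$:
> 1. Set $h_j=2^{-j}u$ and $F_j=F_{j-1}+2^{-j-2}\|\cdot-y_{j-1}\|$.
> 2. Query $Z_{h_j}\cap B(y_{j-1},(16u+1)h_j)$.
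> 3. Let $y_j$ be the model minimizer of $F_j$ on $B(x,s)\cap B(y_{j-1},16uh_j)$.
>
> Return $y_J$.

**Technical Highlights.** The samples are useful even when they find nothing better, because they show that few nearby points are better. If a later run overflows, the iterate must therefore have travelled a long way. Travel lowers $f$, and that decrease pays for the overflow.

## 5 Round Complexity Analysis

**Theorem 1 (Rounds).** There are absolute constants $c,C>0$ such that, for all $N\ge1$ and $Q\ge1$:

(a) for every $d\ge1$,
$$\mathsf R(N,d,Q)\le C\log^2\!\big(2Q^{1/(d+2)}\big)\,\Gamma\big(N,Q^{1/(d+2)}\big);$$

(b) for every $d\ge12$,
$$\mathsf R(N,d,Q)+1\ge c\,\Gamma\big(N,Q^{1/(d-11)}\big).$$

The proof has three components:

1. SAR is correct and takes few steps.
2. A valley of length $O(v^4)$ can delay every algorithm for about $v$ rounds, where $v\approx Q^{1/(d-11)}$.
3. Such valleys can be nested to any length while losing only a constant factor in total.

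### 5.1 The Upper Bound

**Lemma 1 (Refinement).** If $\mathit{Refine}(x,h_0)$ returns $y$, then $\Psi_x(y)\le\min_{B(x,s)}\Psi_x+u^2$. If it overflows at $h$, then
$$\operatorname{vol}\{y\in B(x,s+h):\Psi_x(y)\le2h^2\}>\omega_d(uh)^d.$$

**Lemma 2 (Correctness).** Any point output by SAR has gradient norm at most $1$.

**Lemma 3 (Number of Steps).** With probability at least $0.99$, SAR stops within $O(1+\sqrt N/u+N\log u/u^3)$ steps.

*Proof sketch.* We group the steps that overflow at $h$ into runs of $O(h/u)$ steps. Over a typical run, $f$ decreases by $\Omega(u^2h)$, which is $\Omega(u^3)$ per step. Appendices A.1–A.3 prove Lemmas 1–3.

*Proof of Theorem 1(a).* By Definition 1, the first batch of *Refine* has at most $(128u+3)^d$ points, and later batches have at most $2(5u)^d7^d$. A batch of *Finish* has at most $(32u+3)^d$. Since $|\mathcal H|\le\log_2u$, every round uses at most $(129u)^{d+2}$ queries.

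Take the largest power of two $u$ with $129u\le Q^{1/(d+2)}$. Each step takes $O(\log u)$ rounds, so Lemmas 2 and 3 give the claim when $u\ge256$. Otherwise $Q^{1/(d+2)}=O(1)$, and gradient descent gives it. ∎

### 5.2 The Lower Bound

Put $k=d-1$ and write points as $(t,z)\in\mathbb R\times\mathbb R^k$. We refer to the coordinate $t$ as *time*. Let $\theta=0$ on $(-\infty,0]$, $\theta=1$ on $[1,\infty)$, and
$$\theta(x)=\frac{e^{-1/x}}{e^{-1/x}+e^{-1/(1-x)}}\quad(0<x<1),\qquad W_{c,r}(z)=\theta\!\left(\frac{\|z-c\|}r-1\right).$$
Thus $W_{c,r}$ is smooth, vanishes on $B(c,r)$ and equals $1$ outside $B(c,2r)$.

**Definition 3 (Passage).** A *passage* of length $\lambda$, radius $w\ge1$ and depth $H$ consists of a random smooth $U\ge0$ on $[0,\lambda]\times\mathbb R^k$, a random *exit* $e\in\mathbb R^k$, and random closed sets $K_t$, such that:

- $U$ agrees to all orders with $(H+2t)W_{0,w}$ at $t=0$ and with $(H+2t)W_{e,w}$ at $t=\lambda$;
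- $U$ agrees to all orders with $H+2t$ wherever $z\notin K_t$;
- $\|\nabla^2U\|\le C_1$ and $\|\nabla(U-t)\|>c_1$ everywhere.

The constants $C_1$ and $c_1<1$ are fixed in Appendix A.4. The passage has *width* $\rho$ if always $K_t\subset B(0,\rho)$. It has *bulk* $V$ if always $\operatorname{vol}K_t\le\omega_kV^k$.

The function $U-t$ descends along a valley where $U=0$, and it ascends outside $K_t$.

**Definition 4 (Resistance).** A deterministic *strategy* submits at most $Q$ probes per round. A probe is either a *query*, answered by $U$ and $\nabla U$, or a *guess* in $\mathbb R^k$, which receives no answer. Let $\sigma\le T$ be the number of initial rounds, among the first $T$, in which all guesses are farther than $a$ from $e$. A passage *resists $T$ rounds at tolerance $a$ with loss $\delta$* if $\mathbb E\sigma\ge(1-\delta)T$ for every strategy.

A *block* $(\lambda,w,V,\rho,T,\delta)$ provides such a passage for every depth $H\in[w^2,3w^2]$, with length $\lambda$, radius $w$, bulk $V$, width $\rho$ and tolerance $4w$.

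In the next two lemmas, $v\ge100$ is an integer.

**Lemma 4 (Walk).** Let $w\ge v$ and $n=\lfloor w/v\rfloor$. There is a passage of length at most $w^2$, radius $w$, depth $w^2$ and width $(v+2)w$ that resists $n$ rounds at tolerance $4w$ with loss $nQ(4/v)^k$.

**Lemma 5 (Decoys).** There is a block $(\lambda_0,v^{5/2},4v^3,2v^{7/2},v,\delta_0)$ with $v^4\le\lambda_0\le3v^4$ and
$$\delta_0=vQ(52/v)^k+2\sqrt{vQ(169/v)^k}.$$

*Proof sketch.* A valley of radius $v^2$ makes $v$ random moves and then enters one of about $v^{k/2}$ wider valleys. These also make $v$ random moves each. The strategy does not learn in time which one matters, and it can follow only a small fraction of them faster than one move per round.

**Lemma 6 (Chaining).** Take a block $(\lambda,w,V,\rho,T,\delta)$, numbers $D\ge\rho$ and $w_+\ge w$, and an integer $n\ge1$ with $n(\lambda+D)\le w^2$. There is a passage of length $n(\lambda+D)$, radius $w$, depth $w^2$ and width $2D$, with exit in $B(0,D)$. It resists $nT$ rounds at tolerance $4w_+$ with loss
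$$\delta_+=\delta+nTQ\big(\max\{V,4w_+\}/D\big)^k.$$

**Lemma 7 (Wrapping).** If also $w_+\le D\le w^2/4$, there is a block
$$\big(n(\lambda+D)+2D+w_+^3/w^2,\ w_+,\ 6D,\ 6D,\ nT,\ \delta_+\big).$$

**Lemma 8 (From Passages to Functions).** Suppose a passage has length $\lambda\le w^2$, radius $w$, depth $w^2$ and width $\rho\le w^2/3-1$. If it resists $T\ge1$ rounds at tolerance $2w$ with loss $1/10$, then $\mathsf R(N,d,Q)>T/2$ whenever $N\ge C_2(\lambda+1)$.

Appendices A.4–A.9 prove Lemmas 4–8.

*Proof of Theorem 1(b).* Let $\eta=10^{-3}$ and $v=\lceil169^{11}Q^{1/(k-10)}/\eta\rceil$. Since $k\ge11$, we have $k\le11(k-10)$. Therefore
$$Qy^{10}(169/y)^k\le(\eta v/y)^{k-10}\le\eta v/y\qquad\text{for all }y\ge v.\tag{2}$$

**Scales.** Set $y_j=v$ for $j\le3$ and $y_{j+1}=y_j^{5/4}$ for $j\ge3$. Define the following parameters.

| $j$ | $w_j$ | $D_j$ | $\tau_j=w_{j+1}^3/w_j^2$ |
|---|---|---|---|
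| $0$ | $v^{5/2}$ | $v^4$ | $v^4$ |
| $1$ | $v^3$ | $v^5$ | $v^6$ |
| $2$ | $v^4$ | $v^6$ | $v^7$ |
| $\ge3$ | $y_j^5$ | $y_j^{15/2}$ | $y_j^{35/4}$ |

Whenever the indices are defined, the table gives
$$w_{j+1},\,D_{j-1}\le D_j/y_j,\qquad D_j,\,w_{j-1}^2\le w_j^2/v,\qquad\tau_j\le w_j^2\le y_j^{10}.$$

Block $0$ comes from Lemma 5. Given block $j$, with length $\lambda_j$ and resistance $T_j$, obtain block $j+1$ from Lemmas 6 and 7 with
$$D=D_j,\qquad w_+=w_{j+1},\qquad n=n_j=\lfloor w_j^2/(\lambda_j+D_j)\rfloor.$$
The hypotheses hold by the inequalities above. Induction gives $\lambda_{j+1}\le3w_j^2$, $\lambda_j+D_j\le4w_j^2/v$ and $T_j\le\lambda_j$. In particular, $n_j(\lambda_j+D_j)\ge w_j^2/2$.

**Loss.** By (2), $\delta_0\le\eta+2\sqrt\eta$. Chaining at level $j$ adds at most $Qy_j^{10}(6/y_j)^k\le\eta v/y_j$. These additions sum to at most $5\eta$, so every loss is below $1/10$.

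**Length per round.** Let $\pi_j=(\lambda_j+D_j)/T_j$, so that $\pi_0\le4v^3$. Then
$$\frac{\pi_{j+1}}{\pi_j}=\frac{\lambda_{j+1}+D_{j+1}}{n_j(\lambda_j+D_j)}\le1+\frac{2(2D_j+\tau_j+D_{j+1})}{w_j^2}.\tag{3}$$
The right side is at most $9$ for all $j$, and at most $1+8y_j^{-1/2}$ for $j\ge2$. Hence $\pi_j=O(v^3)$ uniformly in $j$.

**Conclusion.** Put $\Lambda=N/C_2-1$. There are three cases.

- Suppose $\Lambda\ge4v^4$. Take the largest $j$ with $\lambda_j+D_j\le\Lambda$, and chain $\min\{n_j,\lfloor\Lambda/(\lambda_j+D_j)\rfloor\}$ copies of block $j$. By (3), the length lies in $[\Lambda/9,\Lambda]$. Lemma 8 gives $\Omega(N/v^3)$ rounds, and this term dominates $\Gamma(N,v)$.
- Suppose $81v^2\le\Lambda<4v^4$. Use Lemma 4 with $w=\sqrt\Lambda$, whose loss is at most $\eta$ by (2). Lemma 8 gives $\Omega(\sqrt N/v)=\Omega(\Gamma(N,v))$ rounds.
- Suppose $\Lambda<81v^2$. Then $\Gamma(N,v)=O(1)$ and there is nothing to prove.

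Since $v=O(Q^{1/(d-11)})$, the theorem follows. ∎

**Remark 1 (Tightness).** If $d\ge12$ and $Q\le2^{d^2}$, both roots of $Q$ in Theorem 1 are within a constant factor of $u=Q^{1/d}$. The bounds then match up to $O(\log^22u)$.

**Remark 2 (Dimension Threshold).** Let $N\to\infty$ with $d\ge12$. If $\log Q=O(d)$, part (b) gives $\mathsf R=\Theta(N)$. If $(\log Q)/d\to\infty$, part (a) with batch size $\min\{Q,\lfloor N^{(d+2)/2}\rfloor\}$ gives $\mathsf R=o(N)$. So for $Q=N^{\Theta(1)}$, gradient descent is optimal exactly when $d=\Omega(\log N)$.

## 6 Discussions

**Remaining Gaps.** For fixed $d$ and large $N$, we place the speedup exponent between $3/(d+2)$ and $3/(d-11)$. We do not determine its $O(1/d^2)$ term, the logarithmic factors, or the complexity for $d<12$. Our constants are large and have not been optimized.

**Extensions to Deterministic Algorithms.** The lower bound covers deterministic algorithms, but SAR uses randomness to certify small volume. We do not know whether a deterministic method can reach the exponent $3$.

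**Extensions to Stronger Oracles.** The hard functions are infinitely differentiable, and every substitute answer used in the Appendix is correct to all orders whenever we treat it as correct. Theorem 1(b) therefore holds even if a query returns all derivatives.

## 7 Conclusions

We related rounds, batch size and dimension for finding stationary points through the single expression $1+\sqrt N/u+N/u^3$. Sampling combined with refinement attains it, and nested valleys with decoys show that it is necessary, up to the stated factors. An unbounded speedup over gradient descent requires batches that are superexponential in the dimension.

## References

1. S. Aaronson. Lower bounds for local search by quantum arguments. *SIAM J. Comput.*, 2006.
2. D. Aldous. Minimization algorithms and random walk on the $d$-cube. *Ann. Probab.*, 1983.
3. S. Brânzei, J. Li. The query complexity of local search and Brouwer in rounds. *COLT*, 2022.
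4. S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, A. Sidford. Complexity of highly parallel non-smooth convex optimization. *NeurIPS*, 2019.
5. S. Bubeck, D. Mikulincer. How to trap a gradient flow. *COLT*, 2020.
6. Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
7. S. Chewi, S. Bubeck, A. Salim. On the complexity of finding stationary points of smooth functions in one dimension. *ALT*, 2023.
8. J. Diakonikolas, C. Guzmán. Lower bounds for parallel and randomized convex optimization. *JMLR*, 2020.
9. I. Ekeland. On the variational principle. *J. Math. Anal. Appl.*, 1974.
10. A. Hollender, M. Zampetakis. The computational complexity of finding stationary points in non-convex optimization. *COLT*, 2023.
11. K. Liu. Randomized parallel complexity of weakly convex optimization. arXiv:2611.07675.
12. R. Munos. Optimistic optimization of a deterministic function without the knowledge of its smoothness. *NeurIPS*, 2011.
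13. A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *J. Complexity*, 1994.
14. S. Vavasis. Black-box complexity of local minimization. *SIAM J. Optim.*, 1993.
15. H. Zhou, A. Han, A. Takeda, M. Sugiyama. The adaptive complexity of finding a stationary point. arXiv:2505.09045.
16. Gradient descent is optimal for nonconvex optimization when $d\ge7$. arXiv:2612.39689.
17. Finding stationary points in fixed dimension: the optimality of gradient descent and the power of randomization. arXiv:2612.42959.

# Appendix

## A Proof Details

### A.1 Proof of Lemma 1

The balls $B(z,h)$, $z\in P$, always cover $\{y\in B(x,s):\Psi_x(y)\le0\}$. This holds initially. A ball meeting this set has an alive center, and the next net covers every such ball. Since $\Psi_x(x)=0$, the set contains the minimizers, and (1) gives the first claim.

For each alive $z$, there is $y_z\in B(z,h)\cap B(x,s)$ with $\Psi_x(y_z)\le h^2$. On the half of $B(y_z,h)$ where $\langle\nabla f(y_z),y-y_z\rangle\le0$, smoothness gives
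$$\Psi_x(y)\le h^2+h^2/2+h/2\le2h^2.$$
This half-ball lies in $B(z,2h)\cap B(x,s+h)$. Any point lies in at most $5^d$ of the balls $B(z,2h)$. On overflow, the union of the half-balls therefore has volume greater than
$$2(5u)^d\cdot\tfrac12\omega_dh^d\cdot5^{-d}=\omega_d(uh)^d.\qquad∎$$

### A.2 Proof of Lemma 2

Let $K=B(x,s)$, and put $h_j=2^{-j}u$ for all $j\ge0$ in this proof. We claim that $F_j(y_j)\le\min_KF_j+h_j^2$. Lemma 1 gives the case $j=0$.

If $y^*$ minimizes $F_j$ on $K$, then $F_j(y^*)\le F_{j-1}(y_{j-1})$. By induction,
$$\|y^*-y_{j-1}\|\le2^{j+2}h_{j-1}^2=16uh_j.$$
So $y^*$ lies in the searched set, and (1) proves the claim.

The total displacement from $y_0$ is at most $16u^2\le s/4$. Hence $B(y_J,1/4)\subset K$. Also, $F_J-f$ is $3/4$-Lipschitz. If $\|\nabla f(y_J)\|>1$, a step of length $1/4$ against the gradient would lower $F_J$ by more than
$$\tfrac14\left(1-\tfrac34\right)-\tfrac1{32}=\tfrac1{32}>h_J^2,$$
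a contradiction. ∎

### A.3 Proof of Lemma 3

Write $\Phi_i=\Phi_{x_i}$. For each step that does not stop, put $g_i=-\Phi_i(x_{i+1})\ge0$. The definition and the triangle inequality give
$$f(x_i)-f(x_{i+1})=g_i+\tfrac14\|x_{i+1}-x_i\|,\qquad\Phi_i\le\Phi_{i+1}-g_i.\tag{4}$$

**Sampling.** Call step $i$ *good* if, for every $h\in\mathcal H$,
$$\operatorname{vol}\{y\in B(x_i,u^2h):\Phi_i(y)<-g_i\}\le\omega_d(uh)^d.\tag{5}$$
Inequality (5) holds if some sample is at or below the $u^{-d}$-quantile of $\Phi_i$ on that ball. Given the past, this fails with probability at most $(1-u^{-d})^{u^{d+1}}\le e^{-u}$. So a step is bad with conditional probability at most $e^{-u}\log_2u$.

**Classes.** In a step that does not stop, a completed run of radius $s$ returns $y$ with $\Psi_{x_i}(y)\le u^2$ and $\|y-x_i\|\ge s/2$. Thus $g_i\ge s/8-u^2\ge s/16$.

If no run overflows, then $g_i\ge u^3/64$. By (4), there are at most $64N/u^3$ such steps.

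Otherwise take the smallest $h_0$ whose run overflows. If that run overflows at $h$, say that the step has *class $h$*. We have $u<h\le h_0$, and the run for $h_0/2$ completed. Hence $g_i\ge uh$.

The *anchor* of this step is the largest $a\ge1$ such that
$$g_{a+1}+\dots+g_{i-1}>2h^2,$$
if one exists.

**Steps without an anchor.** For such a step $i\ge2$, the sum $G_i=g_2+\dots+g_{i-1}$ is at most $2h^2$. Hence
$$\sqrt{G_{i+1}}-\sqrt{G_i}\ge\frac{uh}{\sqrt{G_i+uh}+\sqrt{G_i}}\ge\frac u4.$$
Since $G_i$ is nondecreasing and at most $N$, there are at most $1+4\sqrt N/u$ such steps over all classes.

**Steps with an anchor.** By (4) and $\Phi_i\le\Psi_{x_i}$,
$$\{\Psi_{x_i}\le2h^2\}\subset\{\Phi_a<-g_a\}.$$
Suppose $a$ is good. Then Lemma 1 and (5) show that $B(x_i,s+h)\not\subset B(x_a,u^2h)$. Because $s+h\le u^3/2\le u^2h/2$, we get $\|x_i-x_a\|>u^2h/2$. By (4),
$$f(x_a)-f(x_i)>u^2h/8.\tag{6}$$

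Whether or not $a$ is good, its maximality gives $g_{a+2}+\dots+g_{i-1}\le2h^2$. So the interval $(a,i]$ contains at most $2+2h/u\le4h/u$ steps of class $h$.

Suppose that $M$ steps have passed without stopping, and that $b$ of them were bad. Fix $h$. Take the last anchored step of class $h$, remove its interval $(a,i]$, and repeat among the steps up to $a$. The resulting intervals are disjoint, have distinct anchors and cover all anchored steps of class $h$.

By (6), at most $8N/(u^2h)$ of these intervals have a good anchor. So class $h$ has at most $32N/u^3+ub$ anchored steps.

**Total.** Summing over the classes gives $M\le M_0+bu\log_2u$, where
$$M_0=1+4\sqrt N/u+(64+32\log_2u)N/u^3.$$
Take $M=\lceil2M_0\rceil$. Completing $M$ steps requires $bu\log_2u\ge M/2$. By Markov's inequality, this has probability at most $2ue^{-u}\log_2^2u<0.01$. ∎

### A.4 Elementary Phases

We build passages from two kinds of phases. In a phase of duration $\tau$ starting at $t_0$, write $\vartheta(t)=\theta((t-t_0)/\tau)$.

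There is one *well* $W=W_{c,r}$, whose coefficient $A(t)$ satisfies $A'=2$. There may also be *sleeves* $W_{c_b,\rho}$, whose balls $B(c_b,2\rho)$ are disjoint. Their product $M$ has a constant coefficient $S$, which is zero if there are no sleeves. The well is *enclosed* if $B(c,2r)\subset B(c_b,\rho)$ for some $b$. We always require
$$1\le r\le A\le7r^2,\qquad 0\le S\le3\rho^2\ \text{ for each sleeve radius }\rho.\tag{7}$$

- **Move.** Here $U=AW+SM$. Centers and radii pass from their initial to their final values, linearly in $\vartheta$. All radii and displacements are at most $4\tau$. If sleeves are present, the well stays enclosed or stays concentric with the only sleeve.
- **Fill.** Here $U=AW+S((1-\vartheta)M+\vartheta M_1)$, and all centers and radii are fixed. The well is enclosed in $M$. Either $M_1\ge M$ is another product of sleeves enclosing the well, or $M_1=W$ and $S\le3r^2$. We require $S\le3\tau^2$ and $S/\tau\le3A/r$.

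Consecutive phases join smoothly because $\theta$ is flat at $0$ and $1$. We take $K_t$ to be the union of the doubled balls of the well and the sleeves. Outside $K_t$ we have $U=A+S$, which grows at rate $2$.

**Lemma 9.** In every phase, $\|\nabla^2U\|\le C_1$ and $\|\nabla(U-t)\|>c_1$ for absolute constants $C_1,c_1>0$.

*Proof.* The function $W$ is radial and constant near its center. Its spatial gradient and Hessian thus have norms $O(1/r)$ and $O(1/r^2)$, independently of $k$. In a move, velocities are $O(1)$ and accelerations are $O(1/\tau)=O(1/r)$, so the same bounds hold in $(t,z)$. They also hold for $M$ with $\rho$ in place of $r$, since the sleeves are disjoint. Together with (7) and the conditions on a fill, this bounds the Hessian.

For the gradient, note that $\theta'=\theta(1-\theta)(x^{-2}+(1-x)^{-2})\ge2\theta$ whenever $\theta\le3/4$. Hence
$$\|\nabla_zW\|\ge2W/r\qquad\text{whenever }W\le3/4.\tag{8}$$

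In a move, $\langle\nabla_zW,\nabla_zM\rangle\ge0$. So both $A\|\nabla_zW\|$ and $S\|\nabla_zM\|$ are at most $\|\nabla_zU\|$. Bounded velocities give $|\partial_tW|=O(\|\nabla_zW\|)$, and likewise for $M$. Therefore
$$|\partial_tU-2W|=O(\|\nabla_zU\|).$$
If $W\in[1/4,3/4]$, then (7) and (8) give $\|\nabla_zU\|\ge1/2$. Otherwise $|2W-1|\ge1/2$, so $|\partial_tU-1|+O(\|\nabla_zU\|)\ge1/2$.

In a fill, $\partial_tU\ge2$ wherever $W=1$. Where $W<1$, we have $U=\tilde AW$, with $\tilde A$ equal to $A$ or $A+\vartheta S$. In both cases $2\le\tilde A'=O(A/r)$. If $|\partial_tU-1|\le1/2$, then $1/(2\tilde A')\le W\le3/4$. By (8), $\|\nabla_zU\|\ge A/(r\tilde A')=\Omega(1)$. ∎

### A.5 Proof of Lemma 4

We first record two observations that are also used later.

First, suppose $X$ has density at most $1/(\omega_ks^k)$ and is independent of $Z$. Then
$$\Pr(\|\beta X-Z\|\le r)\le(2r/s)^k\qquad\text{for }\beta\ge1/2.\tag{9}$$

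Second, to *hide* a well or sleeve means to replace it by the constant $1$ when answering. This changes the answer only for queries that *touch* it, that is, lie in its doubled ball. A run against a substitute oracle agrees with the true run up to and including the first batch that is answered incorrectly.

Now let $s=vw$, and let $\xi_1,\dots,\xi_n$ be independent and uniform in $B(0,s)$. Start a well of radius $w$ at $0$ with $A=w^2$. Move it through $\xi_1,\dots,\xi_n$, using duration $s$ for each move. This gives the stated passage, with $e=\xi_n$.

In round $i\le n$, hide the well at all times after move $i$. The probes of round $i$ then depend only on $\xi_1,\dots,\xi_{i-1}$. During a move $l>i$, the center is $(1-\vartheta)\xi_{l-1}+\vartheta\xi_l$, and one coefficient is at least $1/2$. By (9), a query touches the hidden well with probability at most $(4/v)^k$. A guess is within $4w$ of $\xi_n$ with at most the same probability. A union bound over the $nQ$ probes finishes the proof. ∎

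### A.6 Proof of Lemma 5

**Construction.** Put $w=v^{5/2}$ and $s=v^3$. Let $\{p_b:b\in Y\}$ be a maximal $13w$-separated subset of $B(0,s)$. By covering,
$$|Y|\ge(s/13w)^k=(\sqrt v/13)^k.\tag{10}$$
Draw the following independently and uniformly:

- an index $b^*\in Y$ and an offset $o\in B(0,w)$;
- points $\xi_l,\zeta_{b,l}\in B(0,s)$, for $1\le l\le v$ and $b\in Y$.

Begin with a well and a sleeve of radius $w$ at $0$, with $A=v^4$ and $S=H-v^4$. Perform these phases in order.

| Phase | Action | Duration |
|---|---|---|
| 1 | Shrink the well to radius $v^2$ and widen the sleeve to radius $2s$. | $s$ |
| 2 | Move the well through $\xi_1,\dots,\xi_v$, and then to $p_{b^*}+o$. | $s$ per move |
| 3 | Fill, with $M_1$ the product of sleeves of radius $3w$ at all $p_b$. | $s$ |
| 4 | Move each sleeve from $p_b$ to $\sqrt v\,p_b$. | $v^{7/2}$ |
| 5 | Move each sleeve through $\sqrt v\,p_b+\zeta_{b,l}$, $l=1,\dots,v$. | $s$ per move |
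| 6 | Widen the well to radius $w$. | $s$ |
| 7 | Fill with $M_1=W$. | $v^{7/2}$ |

In phases 4 and 5 the well keeps its offset $o$ inside sleeve $b^*$. The exit is $e=\sqrt v\,p_{b^*}+\zeta_{b^*,v}+o$.

The length is $2v^4+4v^3+2v^{7/2}\le3v^4$. Thus $A\in[v^4,7v^4]$, and (7) and the conditions on both fills hold. Since $6w\le s$, the new sleeves in phase 3 lie where the old sleeve vanishes.

The sleeves stay disjoint in phase 4, which is a dilation. From phase 5 on, sleeve $b$ stays in its *lane* $B(\sqrt v\,p_b,2s)$, and the lanes are disjoint. The width is at most $2v^{7/2}$. The doubled balls of the small sleeves initially fit disjointly in $B(0,2s)$, so the bulk is at most $4s$.

**The substitute run.** In round $i\le v$, hide the well at all times after its $i$-th move in phase 2, and show all sleeves truthfully. The probes of round $i$ depend only on $\xi_1,\dots,\xi_{i-1}$ and the $\zeta$'s. In particular, this run is independent of $(b^*,o)$.

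**Touching the well in phases 2–5.** Given the $\zeta$'s, the point $p_{b^*}+o$ is uniform on $|Y|$ disjoint balls of radius $w$. So is the well's center at any fixed time in phases 3–5. By (10), the density is at most $13^k/(\omega_ks^k)$.

For the moves in phase 2, argue as in Appendix A.5. By (9), each query touches the hidden well in phases 2–5 with probability at most $(52v^2/s)^k$. The total probability is at most $vQ(52/v)^k$.

**Getting ahead in a lane.** Say that sleeve $b$ is *overtaken* in the substitute run if either of the following occurs:

- a query in some round $i$ touches it after its $i$-th move in phase 5;
- a guess lies within $6w$ of its final center.

Any such probe has its $z$-coordinate in lane $b$. Call a lane *heavy* if it receives more than $m=\sqrt{vQ}$ probes. At most $m$ lanes are heavy, so lane $b^*$ is heavy with probability at most $m/|Y|$.

Fix $b$. Consider a second substitute run that, in round $i$, also hides sleeve $b$ after its $i$-th move in phase 5. Its round-$i$ probes are independent of $(\zeta_{b,l})_{l\ge i}$. By (9), the probability that one of its first $\lfloor m\rfloor$ probes in lane $b$ overtakes the sleeve is at most $m(12w/s)^k$.

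The two substitute runs agree up to and including the first batch that overtakes sleeve $b$. Hence, in the first run, the probability that $b$ is overtaken and its lane is not heavy is at most $m(12w/s)^k$. Since $b^*$ is independent of that run and of the $\zeta$'s,
$$\Pr(b^*\text{ is overtaken})\le\frac m{|Y|}+m\Big(\frac{12}{\sqrt v}\Big)^k\le2\sqrt{vQ(169/v)^k}.$$

A query touching the well in phases 6–7 overtakes $b^*$. So does a guess within $4w$ of $e$. Outside an event of probability $\delta_0$, all substitute answers are therefore true and all guesses are wrong for $v$ rounds. ∎

### A.7 Proof of Lemma 6

**Construction.** Let $c_1'=0$, and let $c_2',\dots,c_{n+1}'$ be independent and uniform in $B(0,D)$. For $m=1,\dots,n$, place an independent copy of the block, translated by $c_m'$, with initial depth
$$w^2+2(m-1)(\lambda+D)\in[w^2,3w^2].$$
Let $e_m$ be its untranslated exit. Follow it by *link $m$*, a move of duration $D$ from $c_m'+e_m$ to $c_{m+1}'$. This gives the stated passage, with exit $c_{n+1}'$. The *first half* of a link is the part where $\vartheta\le1/2$.

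**The substitute run.** The run has stages $m=1,\dots,n$. In stage $m$, queries are answered truthfully at times up to the end of copy $m$, and according to $w^2+2t$ at later times.

The stage ends when it has answered $T$ batches, or when the pending batch touches the well in the first half of link $m$. A pending batch is passed, unanswered, to the next stage. Let $\ell_m\le T$ be the number of batches answered in stage $m$.

The history before stage $m$ depends only on $c_1',\dots,c_m'$ and the first $m-1$ copies. Define the *continuation* of stage $m$ to be the $T$ batches that would occur in it if it never ended early. The continuation depends only on $c_1',\dots,c_m'$ and the first $m$ copies.

**Stages are long.** Condition on all the centers and on the first $m-1$ copies. The continuation is then a strategy against copy $m$, as follows. Queries during that copy are translated. A query $(t,z)$ in the first half of link $m$ becomes the guess
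$$\frac{z-\vartheta c_{m+1}'}{1-\vartheta}-c_m'.$$
All other probes are dropped. If the query touches the link, this guess is within $4w$ of $e_m$. Hence $\mathbb E\ell_m\ge(1-\delta)T$.

**Later parts stay hidden.** A probe in the continuation of stage $m$ is independent of $c_{m+1}',\dots,c_{n+1}'$. Therefore:

- a query during copy $l>m$ lies in $K_t$ with probability at most $(V/D)^k$, since $K_t$ is translated by $c_l'$;
- a query in the second half of link $m$, or in a later link, touches the well with probability at most $(4w/D)^k$, by (9);
- a guess is within $4w_+$ of $c_{n+1}'$ with probability at most $(4w_+/D)^k$.

The continuations contain at most $nTQ$ probes in all. So one of these events occurs with probability at most $\delta_+-\delta$.

If none occurs, every answered batch receives true answers and contains only wrong guesses. Then $\sigma\ge\sum_m\ell_m$. Since $\sum_m\ell_m\le nT$, we conclude that $\mathbb E\sigma\ge(1-\delta_+)nT$. ∎

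### A.8 Proof of Lemma 7

Fix $H\in[w_+^2,3w_+^2]$. Begin with a well and a sleeve of radius $w_+$ at $0$, with $A=w^2-2D$ and $S=H-A\in[0,3w_+^2]$.

1. In duration $D$, shrink the well to radius $w$ and widen the sleeve to radius $3D$.
2. Insert the passage of Lemma 6 and add $SW_{0,3D}$ to it.
3. In duration $D$, widen the well at the exit $e$ to radius $w_+$.
4. In duration $\tau=w_+^3/w^2$, fill with $M_1=W$.

In phase 1, $w_+\le A\le w^2$. In phase 3, $w^2\le A\le4w^2$, and the well is enclosed because $\|e\|+2w_+\le3D$. In phase 4, $w_+\le\tau\le w_+^2$, so $A\le6w_+^2$, $S\le3\tau^2$ and $S/\tau\le3w^2/w_+\le3A/r$. Lemma 9 applies to these three phases.

In phase 2, the function equals the inserted passage where $\|z\|<3D$. Where $\|z\|>2D$, it is $SW_{0,3D}$ plus a linear function of $t$ with slope $2$. Both bounds of Definition 3 thus hold with the same constants, which do not deteriorate under nesting. Every $K_t$ lies in $B(0,6D)$.

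A strategy against the new passage yields one against the inserted passage, with no more probes. Queries in phase 1 have known answers. Queries in phase 2 and all guesses are forwarded. A query $(t,z)$ in phases 3–4 becomes the guess $z$ and is answered with the well hidden. This simulation is exact while all guesses are farther than $4w_+$ from $e$. ∎

### A.9 Proof of Lemma 8

**The function.** Put $R=\rho+1$. Define $A$ by $A(0)=w^2$ and $A'(t)=2\theta(t+R+1)\theta(\lambda+2-t)$. Thus $A=w^2+2t$ on $[-R,\lambda+1]$, and $0<A=O(w^2)$ everywhere. Extend $U$ to all times as follows:

- for $t\le-R$, let $U=AW_{0,R}$;
- on $[-R,0]$, use a move that shrinks this well to radius $w$, which is valid since $R\le A\le w^2$;
- for $t\ge\lambda$, let $U=AW_{e,w}$.

With $\chi(x)=\int_{-\infty}^x\theta$, set
$$F(t,z)=U(t,z)-t+3\chi(t-\lambda)+\chi(\|z\|-\rho).$$
Then $F(0)=0$, $F\ge-\lambda-1$, and $\|\nabla^2F\|\le C_3$ for an absolute constant $C_3$.

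**Its gradient.** We consider four ranges of $t$.

- Let $t\le-R$. If $\|z\|\le R$, then $\partial_tF=-1$. Otherwise the radial derivative is at least $1$.
- Let $-R\le t\le\lambda$. Since $\langle\nabla_zU,z\rangle\ge0$ for $\|z\|>\rho$, we have $\|\nabla F\|\ge\|\nabla(U-t)\|>c_1$.
- Let $\lambda\le t\le\lambda+1$. If $\|z-e\|\ge2w$, then $\partial_tF\ge1$.
- Let $t\ge\lambda+1$. Then $\partial_tF\ge2$.

So every point with $\|\nabla F\|\le c_1$ has $\|z-e\|<2w$.

Let $f(x)=C_2F(c_1x/C_3)$, where $C_2=C_3/c_1^2$. Then $f$ satisfies Assumption 1. Moreover, $\|\nabla f\|\le1$ exactly where $\|\nabla F\|\le c_1$ at the rescaled point.

**The reduction.** Take an algorithm that uses at most $T/2$ rounds, and fix its random seed. We simulate it by a strategy. Queries with $t<0$ have known answers, and those with $0\le t\le\lambda$ are forwarded to the passage. A query with $t>\lambda$ becomes the guess $z$ and is answered with the well hidden. The final output becomes a guess in the next round.

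The simulation is exact until some guess is within $2w$ of $e$. Success of the algorithm therefore implies $\sigma\le T/2$. By Markov's inequality applied to $T-\sigma$, this event has probability at most $1/5$.

Averaging over the seed, the algorithm succeeds with probability at most $1/5<2/3$ on some realization of $f$. ∎
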